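# Screening Kernel Submodels Before Averaging: Sharp Worst-Case Bounds with Independent Discrete Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallows averaging of least squares support vector regressions is asymptotically optimal, under known conditions, within the list of submodels it is given. In practice, the $2^p$ subsets of $p$ predictors are first screened down to $N$. We study the cost of this step for the Gaussian kernel with fixed tuning parameters, when the predictors are discrete, independent within stores, and well replicated. Let $\rho(p,N)$ be the worst-case large-sample ratio of the in-sample risk of the best average of $N$ submodels to that of the best average of all submodels. We prove that $\rho(p,1)=p+1$, that $\rho(p,p+1)\le 4$, and that $\rho(p,N)\ge 4-41\sqrt{\log(Np)/p}$ for $p\ge2$. Thus $p+1$ submodels guarantee a factor of four, while any smaller constant requires exponentially many, however they are chosen. Keeping the $N$ best individual submodels can cost a factor of $p+1-\lceil\log_2N\rceil$. Without independence, every rule can cost a factor of order $2^p/(N\sqrt p)$. We also give finite-sample bounds for balanced factorial designs with dummy-coded predictors and retuned penalties.

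**Keywords:** model averaging, model screening, kernel ridge regression, oracle risk, lower bounds

## 1 Introduction

A forecaster who is unsure which of $p$ predictors matter can fit a learner to every subset and average the fits. The list soon becomes too long, so most of it is usually discarded before the weights are chosen. An optimality theorem for the remaining list is useful only to the extent that this list can do what the full list could.

Qiu et al. (2023) provide a clear instance. Extending Hansen (2007) and Zhang (2021), they give conditions under which Mallows-type weights are asymptotically optimal for linear smoothers. Their leading example is least squares support vector regression (LSSVR) with a Gaussian kernel, fitted to all subsets of the predictors. In their sales application, every submodel contains the store dummies and previous sales, and the other predictors generate $2^9=512$ candidates. Following Yuan and Yang (2005), they rank the candidates individually and average the best twelve. Their theory does not compare this estimator with the best average of all 512.

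Earlier work might suggest that little is lost. Zhang et al. (2016) prove optimality after screening, assuming that a nearly optimal weight vector survives it. For linear least squares with orthogonal predictors, Peng et al. (2025) give conditions under which nested lists match the all-subset oracle. In the orthogonal linear setting, Cui and Yang (2026) bound the relative excess risk of a well-chosen list by a quantity that falls inversely with its length and does not depend on $p$. They also observe that individual rankings can discard useful models. In fact, $p(p+1)/2+1$ linear least squares submodels can reproduce any all-subset average exactly. This follows from Carathéodory's theorem, because their projections differ only on a space of dimension at most $p$.

In this paper, we show that kernel submodels behave differently, and we find the sharp constants. We work with fixed tuning parameters and well-replicated discrete predictors that are independent within stores. All the regularity conditions for Theorems 1 and 2 of Qiu et al. (2023) hold in this setting. The worst-case ratio of the best screened risk to the best unscreened risk is as follows.

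| Number of submodels kept | Worst-case large-sample risk ratio |
|---|---|
| $N=1$ | exactly $p+1$ |
| $1<N\le p$ | between $(p+1)/N$ and $(p+1)/N+16$ |
| $N\ge p+1$ | at most $4$ |
| $N\ge p+1$ and $\log N=o(p)$ | tends to $4$ as $p\to\infty$ |

The lower bounds hold even for a rule that knows the regression function. Hence no screening rule with a list of subexponential length inherits asymptotic optimality relative to the full list. The upper bounds come from a construction that sorts the submodels into $p+1$ balanced classes and intersects two random submodels from each class.

These results also add to the comparison of averaging with selection. For nested least squares models, averaging can at best halve the risk of selection; see Peng and Yang (2022), Xu and Zhang (2025), and the sharp statement in Cui and Yang (2026). The last paper also shows that non-nested averaging can improve the order of the risk. Our first row gives the exact largest gain for the full lattice of kernel submodels in our setting. Mei et al. (2024) show that random feature subsets reduce both the bias and the variance of partitioning estimators. Their risk expansions contain the intersection formula that we use for the variance. We are not aware of earlier sharp limits on this gain, or on the number of submodels needed to retain it. Our obstacle differs from the one in Peng (2025), which comes from having to estimate the all-subset weights. Here the unscreened oracle is attainable, and the entire loss comes from shortening the list.

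Section 2 sets up the problem and Section 3 describes the construction. Section 4 states the conditions and results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Averaging and Screening Kernel Submodels

### 2.1 Mallows Averaging LSSVR

We observe $y_t=f(X_t)+e_t$ for $t=1,\dots,T$, where $X_t=(x_{0t},x_{1t},\dots,x_{pt})$ is nonrandom. The variable $x_0$ is a full set of dummies for the $G$ stores in the sample, and it enters every submodel. For $j\in[p]=\{1,\dots,p\}$, the optional predictor $x_j$ takes values in a finite subset $\mathcal X_j$ of a Euclidean space. It may be a number or a block of dummies. A *cell* is a possible value of $X_t$.

For $S\subseteq[p]$, let $K_S$ be the $T\times T$ matrix with entries

$$\exp\Big(-\frac{1}{2\sigma_x^2}\sum_{j\in\{0\}\cup S}\|x_{jt}-x_{jt'}\|^2\Big).$$

The LSSVR fit of submodel $S$ is $P_Sy$, where $P_S=P_{S,\lambda}=K_S(K_S+\lambda I)^{-1}$. Let $\mathcal W$ be the simplex of weights $w=(w_S)_{S\subseteq[p]}$. Put $P(w)=\sum_Sw_SP_S$ and $\mu=(f(X_t))_{t\le T}$. The loss and the risk are

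$$L_T(w)=\|P(w)y-\mu\|^2,\qquad R_T(w)=\mathbb E L_T(w).$$

The feasible criterion of Qiu et al. (2023) for homoskedastic errors is

$$C_1'(w)=\|y-P(w)y\|^2\{1+2\operatorname{tr}P(w)/T\}.$$

### 2.2 Screening

Let $\mathcal W_N$ be the set of weights with at most $N$ nonzero entries. Any procedure that keeps $N$ submodels and then averages them returns an element of $\mathcal W_N$. We therefore study

$$\Gamma_T(N)=\frac{\min_{w\in\mathcal W_N}R_T(w)}{\min_{w\in\mathcal W}R_T(w)}.$$

Two feasible procedures will appear. The *top-$N$ rule* keeps the $N$ submodels with the smallest individual values of $C_1'$. The *joint rule* takes a minimizer $\hat w_N$ of $C_1'$ over $\mathcal W_N$.

## 3 Screening by Intersection

For $A\subseteq[p]$, let $\pi_A(w)=\sum_{S\supseteq A}w_S$. This is the total weight of the submodels that can fit the interaction among the predictors in $A$. Under the conditions of Section 4, the risk is asymptotically equivalent to

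$$Q(w)=\sum_{A\subseteq[p]}\Big[\theta_A\{1-\pi_A(w)\}^2+v_A\,\pi_A(w)^2\Big], \tag{1}$$

where $\theta_A\ge0$ is the signal in that interaction and $v_A\ge0$ is its noise.

The standard way to shorten a convex combination is Maurey's method, which samples its terms (Pisier, 1981). This can fail badly here. A sampled submodel contains $A$ with probability $\pi_A$, whereas the full average pays only $v_A\pi_A^2$. A kernel submodel fits exponentially many interactions, and $\pi_A$ may be tiny for most of them.

The intersection of two independent draws contains $A$ with probability $\pi_A^2$, which repairs the variance. It omits $A$ with probability at most $2(1-\pi_A)$, which suggests a factor of four in the squared bias. It remains to control sampling fluctuations for interactions that are rarely omitted. Box 1 does this through a balanced allocation in the sense of Hajek (1990).

> **Box 1. Reducing an Average to $p+1$ Submodels**
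>
> 1. Start from $w\in\mathcal W$. Put the full model in class $0$ by setting $w_{[p],0}=w_{[p]}$.
> 2. Split the weight of every other $S$ among the predictors that it omits, so that $w_S=\sum_{k\in[p]\setminus S}w_{S,k}$ with $w_{S,k}\ge0$. Set all remaining $w_{S,k}$ to zero. Class $k$ has load $a_k=\sum_Sw_{S,k}$. Choose the split that minimizes $\sum_ka_k^2$.
> 3. For each $k\in\{0,\dots,p\}$ with $a_k>0$, draw $S_k$ and $S_k'$ from the distribution $(w_{S,k}/a_k)_S$. Make all draws independently.
> 4. Give weight $a_k$ to the submodel $S_k\cap S_k'$.

The construction uses only $w$. It requires no knowledge of $\theta_A$ or $v_A$.

## 4 The Worst-Case Cost of Screening

We fix $p$, the sets $\mathcal X_j$, and the tuning parameters $\lambda,\sigma_x>0$, and let $T\to\infty$ along a sequence. The design, $G$ and $f$ may depend on $T$.

**Condition D.1** *The errors are independent, with mean zero, a fixed common variance $\sigma^2>0$, and uniformly bounded fourth moments. The function $f$ is uniformly bounded.*

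**Condition D.2** *Every occupied cell contains between $n$ and $Cn$ observations, where $C$ is a constant. Moreover, $G\to\infty$ and $G=O(n)$.*

**Condition D.3** *Let $\hat\nu(g,x)$ count the observations from store $g$ with optional predictors $x=(x_1,\dots,x_p)$. There are numbers $n_g>0$ and probability distributions $\nu_{gj}$ on $\mathcal X_j$ such that $\nu(g,x)=n_g\prod_j\nu_{gj}(x_j)$ satisfies $|\hat\nu-\nu|\le\eta_T\nu$ in every cell, where $\eta_T\to0$.*

Conditions D.1 and D.2 imply Conditions C.1–C.9 of Qiu et al. (2023). Indeed, $0\preceq P_S\preceq I$, and Lemma 1 supplies the required orders of the traces, leverages and minimal risk. Condition D.3 says that the optional predictors are asymptotically independent within stores. It holds exactly for factorial designs. By Hoeffding's inequality, it also holds almost surely when each of $G=O(m)$ stores supplies $m$ independent draws from a fixed product distribution.

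Define $\rho(p,N)$ as the supremum of $\limsup_T\Gamma_T(N)$ over all sets $\mathcal X_j$ and all sequences satisfying D.1–D.3.

**Theorem 1** *For all $p,N\ge1$, we have $\rho(p,N)\ge(p+1)/N$. If $p\ge2$, then also*

$$\rho(p,N)\ge4-41\sqrt{\frac{\log(Np)}{p}}. \tag{2}$$

The example behind (2) has binary predictors in a full factorial design and a linear regression function with equal slopes.

**Theorem 2** *If $N\ge p+1$, then $\rho(p,N)\le4$. For all $p,N\ge1$,*

$$\rho(p,N)\le\frac{p+1}{N}+16\Big(1-\frac1N\Big). \tag{3}$$

Together these theorems give the table in Section 1. The next result shows that $\rho(p,N)$ is also the best guarantee for the realized loss of a data-driven procedure.

**Corollary 3** *We have $\rho(p,1)=p+1$. If $p\to\infty$ with $N\ge p+1$ and $\log N=o(p)$, then $\rho(p,N)\to4$. For fixed $p$ and $N$, under D.1–D.3,*

$$\frac{L_T(\hat w_N)}{\inf_{w\in\mathcal W}L_T(w)}\le\rho(p,N)+o_p(1).$$

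*Conversely, for every $c<\rho(p,N)$, some sequence satisfying D.1–D.3 has*

$$\Pr\Big\{\inf_{w\in\mathcal W_N}L_T(w)>c\inf_{w\in\mathcal W}L_T(w)\Big\}\to1. \tag{4}$$

The factor of four can fail if the submodels are ranked individually or if the predictors are dependent.

**Theorem 4** *(i) Let $N\le2^{p-1}$ and $c<p+1-\lceil\log_2N\rceil$. There is a sequence satisfying D.1–D.3 on which, with probability tending to one, every average of the submodels kept by the top-$N$ rule has loss greater than $c\inf_{w\in\mathcal W}L_T(w)$.*

*(ii) For every*

$$c<\frac1N\binom{p+1}{\lfloor(p+1)/2\rfloor},$$

*there is a sequence satisfying D.1 and D.2 on which (4) holds.*

For illustration, take $p=9$ and $N=12$, the sizes used by Qiu et al. (2023). Under independence, ten suitable submodels always come within a factor of 4 asymptotically, while the top twelve can be off by a factor arbitrarily close to 6. Without independence, every choice of twelve can be off by a factor arbitrarily close to 21. These are worst cases and say nothing about their particular data.

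Condition D.2 makes ridge shrinkage asymptotically negligible. Our last result allows any amount of shrinkage, provided that the retained submodels may change their penalties. Write $K^{(j)}$ for the Gaussian kernel matrix on the possible values of $x_j$. It has constant row sums when $x_j$ is binary or is a full set of dummies.

**Theorem 5** *Suppose that every cell contains the same number $n\ge1$ of observations, that $K^{(1)},\dots,K^{(p)}$ have constant row sums, and that $e$ has mean zero and any finite covariance matrix. Let $\hat\mu$ be a nonrandom convex combination of finitely many fits $P_{S,\lambda}y$, where both $S$ and $\lambda>0$ may vary.*

*(i) For every integer $m\ge2$, some convex combination of at most $p+m$ fits of this form has risk at most $4(1-1/m)^{-2}$ times that of $\hat\mu$.*

*(ii) Some single fit of this form has risk at most $p+3$ times that of $\hat\mu$.*

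*(iii) For $p\ge2$, combinations of $N$ fits cannot guarantee a factor below the right side of (2) uniformly over such designs, bandwidths, regression functions and $\hat\mu$.*

## 5 Conclusion

With independent, well-replicated discrete predictors, the optimality of Mallows averaging LSSVR extends to short screened lists only up to a constant, and for many predictors the best constant is four. A list of $p+1$ submodels achieves it. Lists of subexponential length do no better in the limit.

The results have several limits. They concern in-sample loss and do not cover continuous predictors or lagged responses. The asymptotic examples use signals of order $n^{-1/2}$, the scale at which bias and variance compete. The constant in (2) is not optimized, and that bound is informative only when $p$ exceeds a thousand. For $1<N\le p$, we determine $\rho(p,N)$ only up to an additive constant. Finally, Box 1 and the joint rule shorten the final list but do not avoid examining the full one. Whether the factor of four can be reached by fitting only polynomially many submodels remains open.

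# APPENDIX

## A Proofs

### A.1 Preliminary Lemmas

Let $E_S$ be the orthogonal projection that averages observations with the same value of $(x_0,x_S)$. Put $E(w)=\sum_Sw_SE_S$ and

$$\bar R_T(w)=\|\mu-E(w)\mu\|^2+\sigma^2\|E(w)\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 1** *(a) Under D.1 and D.2, each $P_S$ has trace $O(T^{1/2})$ and diagonal entries $O(T^{-1/2})$. Moreover, $\bar R_T\ge\sigma^2G$ and $R_T/\bar R_T\to1$ uniformly on $\mathcal W$.*

*(b) If D.3 also holds, there are $\theta_A,v_A\ge0$, depending on $T$, such that $R_T/Q\to1$ uniformly on $\mathcal W$, with $Q$ as in (1).*

**Proof.** (a) Write $K_S=Z_SB_SZ_S^\top$, where the columns of $Z_S$ indicate the occupied values of $(x_0,x_S)$. The matrix $B_S$ is a principal submatrix of $K^{(0)}\otimes\bigotimes_{j\in S}K^{(j)}$. For $j\ge1$, the matrix $K^{(j)}$ is fixed and positive definite. Also $K^{(0)}\succeq(1-e^{-1/\sigma_x^2})I$ and $Z_S^\top Z_S\succeq nI$.

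Hence $K_S$ has the same range as $E_S$, and its nonzero eigenvalues are at least a constant times $n$. It follows that $0\preceq P_S\preceq E_S$, and that $E_S-P_S$ has operator norm $O(1/n)$ and rank $O(G)$. Since $T\asymp nG$ and $G=O(n)$, the trace of $P_S$ is $O(G)=O(T^{1/2})$. Its diagonal entries are at most $1/n=O(T^{-1/2})$.

The matrix $E(w)$ fixes the $G$ store indicators, so $\bar R_T\ge\sigma^2G$. Because $\|\mu\|=O(\sqrt{nG})$, the triangle inequality gives

$$|R_T(w)^{1/2}-\bar R_T(w)^{1/2}|=O(\sqrt{G/n})=o(\sqrt G)$$

uniformly in $w$.

(b) Regard vectors that are constant on cells as functions of the cell. Let $E_S^\circ$ be the projection in $L^2(\nu)$ onto functions of $(x_0,x_S)$. Within each store $\nu$ is a product measure. The analysis-of-variance decomposition therefore gives mutually orthogonal projections $\Pi_A$ with $E_S^\circ=\sum_{A\subseteq S}\Pi_A$. Put $\theta_A=\|\Pi_Af\|_\nu^2$, $v_A=\sigma^2\operatorname{rank}\Pi_A$ and $r_S=f-E_S^\circ f$. Then

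$$Q(w)=\Big\|\sum_Sw_Sr_S\Big\|_\nu^2+\sigma^2\sum_{S,S'}w_Sw_{S'}\operatorname{tr}(E_S^\circ E_{S'}^\circ).$$

For the bias, note that $f-E_Sf=r_S-h_S$, where $h_S=E_Sr_S$. Since $\langle h_S,r_S\rangle_\nu=0$,

$$\|h_S\|_{\hat\nu}^2=\langle h_S,r_S\rangle_{\hat\nu}-\langle h_S,r_S\rangle_\nu\le\eta_T\|h_S\|_\nu\|r_S\|_\nu.$$

Thus $\|h_S\|_{\hat\nu}=O(\eta_T)\|r_S\|_\nu$. All inner products $\langle r_S,r_{S'}\rangle_\nu$ are nonnegative, so $w_S\|r_S\|_\nu\le\|\sum_{S'}w_{S'}r_{S'}\|_\nu$. The bias terms of $\bar R_T$ and $Q$ therefore agree up to a factor $1+O(2^p\eta_T)$.

For the variance,

$$\operatorname{tr}(E_SE_{S'})=\sum_{c,c'}\frac{\hat\nu(c\cap c')^2}{\hat\nu(c)\hat\nu(c')},$$

where $c$ and $c'$ range over the occupied level sets of $(x_0,x_S)$ and $(x_0,x_{S'})$. The same formula with $\nu$ gives $\operatorname{tr}(E_S^\circ E_{S'}^\circ)$. Corresponding terms are nonnegative and agree up to a factor $1+O(\eta_T)$. Part (a) completes the proof. ∎

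The next lemma follows the method of Zhang (2021) and Qiu et al. (2023). We include a proof for completeness.

**Lemma 2** *Under D.1 and D.2, uniformly on $\mathcal W$,*

$$L_T(w)=\{1+o_p(1)\}R_T(w),\qquad C_1'(w)=\|e\|^2+\{1+o_p(1)\}R_T(w).$$

**Proof.** Put $b(w)=\sum_Sw_S(P_S-I)\mu$. Then $R_T(w)=\|b(w)\|^2+\sigma^2\|P(w)\|_F^2$ extends to a quadratic form on $\mathbb R^{2^p}$. For a nonrandom matrix $B$ of norm at most one and a number $\beta\in\{1,2\}$, define

$$\zeta_{B,\beta}(w)=\beta e^\top Bb(w)+e^\top BP(w)e-\sigma^2\operatorname{tr}\{BP(w)\}.$$

This is linear in $w$. By D.1, its second moment is at most a constant times $R_T(w)$ for every $w\in\mathbb R^{2^p}$. Expand $w$ in a basis that diagonalizes $R_T$ and apply the Cauchy–Schwarz inequality. This gives $\mathbb E\sup_{\mathcal W}\zeta_{B,\beta}^2/R_T=O(2^p)$. As $\min_{\mathcal W}R_T\to\infty$, we obtain $\sup_{\mathcal W}|\zeta_{B,\beta}|/R_T=o_p(1)$.

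The first claim follows from $L_T(w)-R_T(w)=\sum_Sw_S\zeta_{P_S,2}(w)$. For the second, put $d=\operatorname{tr}P(w)$ and note that

$$\|y-P(w)y\|^2=\|e\|^2-2\sigma^2d+L_T(w)-2\zeta_{I,1}(w).$$

Multiplication by $1+2d/T$ yields

$$C_1'(w)=\|e\|^2+\{1+o_p(1)\}R_T(w)+2d(\|e\|^2/T-\sigma^2)-4\sigma^2d^2/T.$$

The last two terms are uniformly $O_p(1)$, because $d=O(T^{1/2})$. ∎

**Lemma 3** *Consider the allocation in Box 1. Fix a nonempty $A\subseteq[p]$ and put $z_k=\sum_{S\not\supseteq A}w_{S,k}$. Let $j^*$ maximize $a_j$ over $j\in A$, and write $a=a_{j^*}$. Then $z_{j^*}=a$, and $a_k\le a$ whenever $z_k>0$.*

**Proof.** Every set in class $j^*$ omits $j^*$, so $z_{j^*}=a$. If $z_k>0$, then $k\ne0$, and some $S$ with $w_{S,k}>0$ omits some $j\in A$. If $a_k>a_j$, moving a little of this weight from class $k$ to class $j$ would reduce the sum of squared loads. Hence $a_k\le a_j\le a$. ∎

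**Lemma 4** *Let $w\in\mathcal W$.*

*(a) The output $\tilde w\in\mathcal W_{p+1}$ of Box 1 satisfies, for every $A$,*

$$\mathbb E\{1-\pi_A(\tilde w)\}^2\le4\{1-\pi_A(w)\}^2,\qquad \mathbb E\,\pi_A(\tilde w)^2\le2\pi_A(w)^2.$$

*(b) For every $N$, some random $\tilde w\in\mathcal W_N$ satisfies these inequalities for every $A$, with both constants replaced by the right side of (3).*

**Proof.** The case $A=\emptyset$ is trivial. Otherwise use the notation of Lemma 3, and omit classes of zero load. Write $\pi=\pi_A(w)$, $s_k=a_k-z_k$ and $z=\sum_{k\ne j^*}z_k$. Then $\pi=\sum_ks_k$ and $1-\pi=a+z$. The intersection of two independent draws from class $k$ contains $A$ with probability $s_k^2/a_k^2$. It fails to do so with probability

$$z_k(2a_k-z_k)/a_k^2\le2z_k/a_k.$$

(a) The variable $1-\pi_A(\tilde w)$ is a sum of independent contributions from the classes. Class $j^*$ contributes the constant $a$. The others have total mean at most $2z$. By Lemma 3, their total variance is at most $\sum_{k\ne j^*}2a_kz_k\le2az$. Hence

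$$\mathbb E\{1-\pi_A(\tilde w)\}^2\le(a+2z)^2+2az\le4(a+z)^2. \tag{A1}$$

The variable $\pi_A(\tilde w)$ has mean $\sum_ks_k^2/a_k\le\pi$ and variance at most $\sum_ks_k^2\le\pi^2$. This proves (a).

(b) Put $u=2/(p+1)$, $c_k=\min(1,u/a_k)$ and $Z=\sum_kc_ka_k^2$. Since $\min(a_k^2,ua_k)\ge ua_k-u^2/4$,

$$Z\ge u-(p+1)u^2/4=1/(p+1). \tag{A2}$$

Choose class $k$ with probability $c_ka_k^2/Z$, and let $U$ be the intersection of two independent draws from it. Using $c_k\le1$, $c_ka_k\le u$ and Lemma 3, we obtain

$$Z\Pr(A\subseteq U)=\sum_kc_ks_k^2\le\min(\pi^2,u\pi), \tag{A3}$$

$$Z\Pr(A\not\subseteq U)=\sum_kc_kz_k(2a_k-z_k)\le\min\{a^2+2az,\ 2u(a+z)\}. \tag{A4}$$

Therefore

$$\Pr(A\subseteq U)\le\min\{(p+1)\pi^2,2\pi\},\qquad \Pr(A\not\subseteq U)\le\min\{(p+1)(1-\pi)^2,4(1-\pi)\}.$$

Let $\tilde w$ give equal weights to $N$ independent copies of $U$. The sample frequency of an event of probability $\gamma$ has second moment $\gamma/N+(1-1/N)\gamma^2$. For each of the two events, use the first bound in the term $\gamma/N$ and the second in the term $\gamma^2$. ∎

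### A.2 Proofs of Theorems 1 and 2 and Corollary 3

The lower bounds use the following family of examples. Take standard normal errors and a full factorial design in which $x_j$ has $q_j$ values. Put $n=G$ observations in every cell and let $G\to\infty$. Let $f=\sum_jf_j(x_j)$, where $f_j$ has sample mean zero and sample sum of squares $G\theta_j$, with $\theta_j$ fixed. Conditions D.1–D.3 hold. Since $E_SE_{S'}=E_{S\cap S'}$, the quantity $\bar R_T(w)/G$ equals

$$r(w)=\sum_{j=1}^p\theta_j\{1-\pi_{\{j\}}(w)\}^2+\sum_{S,S'}w_Sw_{S'}\prod_{j\in S\cap S'}q_j. \tag{A5}$$

By Lemma 1, $\Gamma_T(N)\to\min_{\mathcal W_N}r/\min_{\mathcal W}r$.

**Proof of Theorem 1.** *The first bound.* Take $q_j=q$ and $\theta_j=V=q^p$ for all $j$. Every $S\ne[p]$ omits a predictor, so the bias in (A5) is at least $V\sum_{S\ne[p]}w_S^2$. The variance is at least $Vw_{[p]}^2$. Thus $r(w)\ge V\sum_Sw_S^2\ge V/N$ on $\mathcal W_N$.

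Now give equal weights to $[p]$ and its $p$ subsets of size $p-1$. The bias is $pV/(p+1)^2$, and the variance is at most $V/(p+1)^2+V/q$. Hence

$$\min_{\mathcal W}r\le V\Big(\frac1{p+1}+\frac1q\Big). \tag{A6}$$

Letting $q\to\infty$ gives $\rho(p,N)\ge(p+1)/N$.

*Parameters for (2).* Put $\Lambda=\log(Np)$. As $\rho\ge1$, we may assume that $41\sqrt{\Lambda/p}<3$. Then $p>186\log2>128$ and $\Lambda>4$. Let $k=\lceil2\sqrt{p\Lambda}\rceil$ and $\delta=k/p$. Since $p\Lambda>400$,

$$20\delta\le40\sqrt{\Lambda/p}+20/p\le41\sqrt{\Lambda/p}<3.$$

Also $k^2/p\ge4\Lambda$, $\delta^2\ge4/p$ and $4\log(4/e)>3/2$. These give

$$(4/e)^{k^2/p}\ge(Np)^{3/2}\ge8N/\delta^3. \tag{A7}$$

Put $V=2^{p-2k}e^{k^2/p}$. In (A5), take $q_j=2$ and $\theta_j=\theta=pV/(\delta k^2)$ for all $j$.

*The full list.* Let $w^\circ$ be uniform on the sets of size $p-k$. Its bias is $\theta k^2/p=V/\delta$. Its variance is $2^{p-2k}\,\mathbb E\,2^{|D\cap D'|}$, where $D$ and $D'$ are independent uniform sets of size $k$. For fixed $D'$,

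$$\mathbb E\,2^{|D\cap D'|}=\sum_{B\subseteq D'}\Pr(B\subseteq D)\le(1+k/p)^k\le e^{k^2/p}.$$

Hence $r(w^\circ)\le V^*:=V(1+\delta)/\delta$.

*Short lists.* Let $w\ge0$ have at most $N$ nonzero entries and satisfy $\sum_Sw_S\le1$. Allowing a sum below one will be useful for Theorem 5. We claim that

$$r(w)\ge(4-20\delta)V^*. \tag{A8}$$

We may assume that $r(w)\le4V^*\le8V/\delta$. Put $\ell=2k(1-\delta)\le p$, and let $b$ be the total weight of the sets with $|S|>p-\ell$. The diagonal terms of the variance, the Cauchy–Schwarz inequality and (A7) give

$$b^2\le N\sum_{|S|>p-\ell}w_S^2\le N2^{\ell-p}r(w)\le\frac{8N}{\delta}\Big(\frac e4\Big)^{k^2/p}\le\delta^2.$$

Consequently,

$$\sum_j\{1-\pi_{\{j\}}(w)\}=p-\sum_Sw_S|S|\ge\ell(1-b)\ge2k(1-\delta)^2.$$

By the Cauchy–Schwarz inequality again, the bias is at least

$$\frac{4\theta k^2(1-\delta)^4}{p}=\frac{4(1-\delta)^4}{1+\delta}V^*\ge4(1-\delta)^5V^*\ge(4-20\delta)V^*.$$

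This proves (A8), and (2) follows. ∎

**Proof of Theorem 2.** Let $w$ minimize the function $Q$ from Lemma 1(b). Multiply the two inequalities in Lemma 4(a) by $\theta_A$ and $v_A$ respectively, and sum over $A$. This gives $\mathbb EQ(\tilde w)\le4Q(w)$. Some realization $\tilde w\in\mathcal W_{p+1}$ therefore has $Q(\tilde w)\le4Q(w)$. Lemma 1(b) yields $\limsup_T\Gamma_T(N)\le4$ for $N\ge p+1$. The same argument with Lemma 4(b) proves (3). ∎

**Proof of Corollary 3.** The first two statements follow from Theorems 1 and 2. By Lemma 2, both $L_T(\hat w_N)$ and $\inf_{\mathcal W_N}L_T$ equal $\{1+o_p(1)\}\min_{\mathcal W_N}R_T$. Likewise, $\inf_{\mathcal W}L_T=\{1+o_p(1)\}\min_{\mathcal W}R_T$. Both loss ratios are therefore $\{1+o_p(1)\}\Gamma_T(N)$. The remaining statements follow from the definition of $\rho$, after passing to a subsequence for (4). ∎

### A.3 Proof of Theorem 4

(i) Put $b=\lceil\log_2N\rceil$ and $s=p-b\ge1$. In (A5), let the first $s$ predictors have $q>2^{b+1}$ values. Let the remaining $b$ predictors be binary, with $\theta_j=0$. With $V=q^s$, take $\theta_1=(1-2^{b+1}/q)V$ and $\theta_j=V$ for $2\le j\le s$.

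There are $2^b\ge N$ submodels with $S\cap[s]=[s]\setminus\{1\}$. Each has

$$r\le\theta_1+2^bV/q=(1-2^b/q)V.$$

Every other submodel either contains $[s]$ or omits some $j\in\{2,\dots,s\}$, and so has $r\ge V$. By Lemmas 1 and 2, with probability tending to one, all of the top $N$ submodels omit predictor 1. Every average of them then has $r\ge\theta_1$.

The calculation for (A6), applied to $[s]$, gives $\min_{\mathcal W}r\le V\{1/(s+1)+1/q\}$. The ratio of these two bounds tends to $s+1$ as $q\to\infty$. Fix $q$ so large that the ratio exceeds $c$, and apply Lemmas 1 and 2.

(ii) Put $k=\lfloor(p+1)/2\rfloor-1$, $W=\binom pk+\binom p{k+1}=\binom{p+1}{k+1}$ and $V=q^{k+1}$. Take $\mathcal X_j=\{1,\dots,q\}$, standard normal errors, and $n=G$ observations in each occupied cell. Use equally many stores of each of the following types.

- One type has a full factorial design and $f=0$.
- For each $B\subseteq[p]$ of size $k$, one type has two occupied cells. In the first, all predictors equal 1. In the second, those in $B$ equal 1 and the others equal 2. The function $f$ takes opposite values on these cells and has sum of squares $V$ within the store.

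Conditions D.1 and D.2 hold, and $\bar R_T$ is additive across stores. Let $r(w)$ now be its sum over one store of each type.

Submodel $S$ separates the two cells of a type-$B$ store exactly when $S\not\subseteq B$. That store therefore contributes bias $V(\sum_{S\subseteq B}w_S)^2$ and variance at most 2. The factorial store contributes $\sum_{S,S'}w_Sw_{S'}q^{|S\cap S'|}$. Every set of size at most $k$ lies in some $B$, so on $\mathcal W_N$,

$$r(w)\ge V\sum_{|S|\le k}w_S^2+\sum_{|S|>k}q^{|S|}w_S^2\ge V/N.$$

Equal weights on the $W$ sets of sizes $k$ and $k+1$ give

$$r(w)\le\binom pk\frac V{W^2}+\binom p{k+1}\frac V{W^2}+q^k+2W=V\Big(\frac1W+\frac1q\Big)+2W.$$

The ratio of these bounds tends to $W/N$ as $q\to\infty$. Fix a large $q$ and apply Lemmas 1(a) and 2. ∎

### A.4 Proof of Theorem 5

*Diagonalization.* For $j\ge1$, choose an orthonormal eigenbasis of $K^{(j)}$ whose vector with index 0 is constant. Choose any orthonormal eigenbasis of $K^{(0)}$. Denote the eigenvalues by $\kappa_{j,i}>0$. Let $\phi_\alpha$ be the tensor products of these vectors, extended to be constant across replicates and normalized. Their span contains $\mu$ and the range of every $K_S$.

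Put $A_\alpha=\{j\ge1:\alpha_j\ne0\}$. An omitted predictor contributes an all-ones factor to the tensor product $K_S$. Hence the eigenvalue of $K_S$ at $\phi_\alpha$ is $1\{A_\alpha\subseteq S\}\,d_S\,\omega_\alpha$, where

$$d_S=\prod_{j\in S}\kappa_{j,0}\prod_{j\in[p]\setminus S}|\mathcal X_j|,\qquad \omega_\alpha=n\kappa_{0,\alpha_0}\prod_{j\in A_\alpha}\frac{\kappa_{j,\alpha_j}}{\kappa_{j,0}}.$$

Index a fit by $(S,\tau)$, where $\tau=\lambda/d_S$. Its eigenvalue is $1\{A_\alpha\subseteq S\}\,\omega_\alpha/(\omega_\alpha+\tau)$. A combination with eigenvalues $g_\alpha$ has risk

$$\sum_\alpha\big\{(\phi_\alpha^\top\mu)^2(1-g_\alpha)^2+\operatorname{var}(\phi_\alpha^\top e)\,g_\alpha^2\big\}. \tag{A9}$$

*Reduction to tests.* Say that $(S,\tau)$ *passes* the test $(A,t)$ if $A\subseteq S$ and $\tau\le t$. Let $\pi(A,t)$ be the total weight that passes. Then

$$g_\alpha=\int_0^1\pi\big(A_\alpha,\ \omega_\alpha(1-s)/s\big)\,ds.$$

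Suppose that a random combination satisfies $\mathbb E\tilde\pi^2\le c\pi^2$ and $\mathbb E(1-\tilde\pi)^2\le c(1-\pi)^2$ for every test. Minkowski's integral inequality gives the same bounds for $g_\alpha$ and $1-g_\alpha$. By (A9), some realization then has at most $c$ times the original risk.

Define the intersection of $(S,\tau)$ and $(S',\tau')$ to be $(S\cap S',\max(\tau,\tau'))$. It passes a test exactly when both fits do.

Given $h\in(0,1)$, remove total weight $h$ from the fits with the largest $\tau$, splitting one weight if necessary. Allocate the remaining weight $1-h$ to classes by steps 1 and 2 of Box 1. For a given test, let $z_k$ be the failing weight in class $k$, and put $F=\sum_kz_k$. The remaining passing weight is at most $\pi$. There are two cases.

- *Case I: no remaining fit has $\tau>t$.* Failure among the remaining fits depends only on $S$. Either $A=\emptyset$ and $F=0$, or Lemma 3 applies with $a+z=F\le1-\pi$.
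- *Case II: some remaining fit has $\tau>t$.* Then all the removed weight fails, so $1-\pi=h+F$.

*Proof of (i).* Take $h=1/m$. Divide each class $k$ into $\lceil a_k/h\rceil$ identical parts. There are at most $(m-1)+(p+1)=p+m$ parts, each of load at most $h$. Apply steps 3 and 4 of Box 1 to the parts.

As in Lemma 4(a), the resulting passing weight has second moment at most $2\pi^2$. In Case I, the bound (A1) still holds for the failing weight. Indeed, all parts of class $j^*$ fail, and no part is heavier than its class. In Case II, the failing weight has mean at most $2F$ and variance at most $2hF$. Its second moment is thus at most $4(h+F)^2=4(1-\pi)^2$. Dividing the weights by $1-h$ proves (i).

*Proof of (ii).* Take $h=1/(p+3)$ and draw one fit as in Lemma 4(b), now with $u=2h$. The calculation in (A2) becomes

$$Z\ge2h(1-h)-(p+1)h^2=h.$$

By (A3), the probability of passing is at most $\pi^2/h$. In Case I, (A4) bounds the probability of failing by $(1-\pi)^2/h$. In Case II, this probability is at most

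$$2uF/h=4hF/h\le(h+F)^2/h=(1-\pi)^2/h.$$

This proves (ii).

*Proof of (iii).* We may assume that the right side of (2) exceeds one. Use the binary example from the proof of Theorem 1, now with $G=n=1$. For any bandwidth, $P_{S,\lambda}\to E_S$ as $\lambda\to0$. The infimum of the risk over unrestricted combinations is therefore at most $V^*$.

As $\sigma_x\to0$, each $K^{(j)}$ tends to the identity, so every $\omega_\alpha$ tends to 1. For all $\tau>0$,

$$\Big|\frac{\omega_\alpha}{\omega_\alpha+\tau}-\frac1{1+\tau}\Big|\le|\omega_\alpha-1|.$$

Every combination of $N$ smoothers is thus uniformly close to some $E(w)$, where $w\ge0$ has at most $N$ nonzero entries and $\sum_Sw_S\le1$. Since $f$ is centered, (A5) remains valid for such $w$. By (A8), all these combinations have risk at least $(4-20\delta)V^*-o(1)$. Letting $\sigma_x\to0$ proves (iii). ∎
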